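# Rank Pays for Reuse: Exact Gradients from Low-Rank Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank evolution strategies (ES) such as EGGROLL use perturbations that have no density, and hence no score. The usual substitute gives a mean update that need not be a gradient and can repel from an optimum. We determine when this defect can be removed and what removing it costs. The deciding quantity is the number $k$ of times a network applies each weight matrix in one episode. For widths at least $k$, a black-box ES of rank $r$ can follow the exact gradient of a smoothed fitness on all such networks if and only if $r\ge k$. Depth is arbitrary, and activations and rewards may be discontinuous. For wide networks with $Q$ matrices and $r\gtrsim k\log\log Q$, the least noise variance of an exact method is $\Theta(1+k^3/r)$ times that of dense Gaussian ES. This ratio tends to one when $r\gg k^3$. For objectives with unlimited reuse and fixed $Q$, the same construction reduces the score mismatch from order $1/r$ to $r^{-\Omega(r)}$, uniformly in frequency and width.

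## 1 Introduction

Evolution strategies train a model from the rewards of randomly perturbed copies of it (Salimans et al., 2017). Their use on discontinuous models rests on one identity: under dense Gaussian noise, the expected update is exactly the gradient of a smoothed fitness. Dense noise is slow on accelerators, because each population member needs its own weights. EGGROLL (Sarkar et al., 2026) instead perturbs an $m\times n$ matrix by

$$E=\frac{\sigma}{\sqrt r}\sum_{s=1}^r a_sb_s^\top,\qquad a_s\sim\mathcal N(0,I_m),\quad b_s\sim\mathcal N(0,I_n),$$

so that the whole population shares one dense multiplication.

The identity does not survive this change. Kaya and Hashemi (2026) showed that EGGROLL follows a resolvent applied to the smoothed gradient. This field can be nonconservative and can destabilize a strict optimum. They also proved that weighting rewards by the perturbation is conservative for all objectives only when the perturbation law is spherical, which excludes low rank. Existing guarantees are therefore approximate. They require a small radius, or they leave an error of order $1/r$, reduced to $1/r^2$ by extrapolating over two ranks.

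A network is not an arbitrary function of its weights, however. It sees a matrix only through products with activations. This raises three questions: *(i) what rank allows an exact gradient on a network, (ii) how much variance must exactness add, and (iii) which estimator attains that variance?*

The answers depend on how often each matrix is reused, and not on its width. A network that applies each matrix at most $k$ times is governed by Fourier frequencies of rank at most $k$. On those frequencies, deleting two rank-one terms from the perturbation turns the resolvent into a polynomial in the squared radius. Interpolation then removes it exactly. The matching lower bound comes from a network that runs a Krylov method on its own weights.

**The paper makes the following contributions.**

- We prove that rank $\min(k,m,n)$ is necessary and sufficient for an exact gradient on every network with reuse $k$ (Theorem 3.1). In particular, rank one suffices for all feedforward networks without weight sharing.
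- We show that the optimal variance factor is $\Theta(1+k^3/r)$, with all layers perturbed and updated at once (Theorem 4.1).
- We give an explicit estimator that attains this factor. On objectives with more than $k$ uses, its relative score mismatch is at most $(2/k)^k$ (Theorem 5.2).

**Related work.** Our starting point is the determinant and resolvent formula of Kaya and Hashemi (2026). Local reparameterization (Kingma et al., 2015) gives exact gradients without weight sharing, but needs access to activations. Flipout (Wen et al., 2018) gives exactly Gaussian perturbations at the price of a second dense multiplication. We keep the perturbations low-rank and observe only the scalar reward.

Extrapolation over radii is classical in derivative-free optimization (Fabian, 1967), where it relies on smoothness of the objective. Here the polynomial structure comes from the perturbation law. Our network model is the matrix–vector query model of Sun et al. (2019), who showed that testing whether a matrix has rank at most $r$ takes $r+1$ products. The polynomial in our lower bound follows the conjugate-gradient analyses of Axelsson and Lindskog (1986) and Spielman and Woo (2009).

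## 2 The mean field on a network

Let $W=(W_1,\dots,W_Q)$ with $W_q\in\mathbb R^{m_q\times n_q}$, and let $d=\sum_qm_qn_q$. Unmarked norms and inner products are Frobenius, summed over blocks. The letters $c,C$ denote positive absolute constants.

A *$k$-use network* is a procedure that accesses $W$ only through products $W_qx$ or $W_q^\top y$, at most $k$ for each $q$, and returns a reward in $[-1,1]$. Each choice of product, and the reward, may be any Borel function of the earlier answers and a random seed. Its expected reward is a fitness $f(W)$, and $\mathcal F_k$ denotes the class of these fitnesses.

Fully connected feedforward networks have $k=1$, even with sign activations and zero-one reward. A recurrent network or policy run for $k$ steps is a $k$-use network, as is a transformer on $k$ tokens. The spiking networks trained with EGGROLL by Patankar and Gowda (2026) have $k=10$. Since $\mathcal F_k$ is closed under averaging, reuse is counted per example and not per batch.

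A *scheme* is a random pair $(E,S)$ of parameter-shaped arrays, chosen without knowledge of $f$ or $W$, with finite second moments and $\mathbb ES=0$. It has *rank $r$* if every $E_q$ has rank at most $r$ almost surely. Its mean field and Fourier multiplier are

$$g^f(W)=\mathbb E[S\,f(W+E)],\qquad \Gamma(T)=\mathbb E[S\,e^{i\langle T,E\rangle}].$$

Dense Gaussian ES and EGGROLL both take $S=E/\sigma^2$. A multi-point estimator $N^{-1}\sum_jS^{(j)}f(W+E^{(j)})$ is covered by drawing $j$ uniformly.

A scheme is *$k$-exact* if there is a random $\bar E$ such that, for every $f\in\mathcal F_k$, the smoothed fitness $F(W)=\mathbb Ef(W+\bar E)$ satisfies

$$F(W+H)-F(W)=\int_0^1\langle g^f(W+tH),H\rangle\,dt\qquad\text{for all }W,H.\tag{1}$$

We then call $F$ a *potential* for $g^f$. In particular, $g^f=\nabla F$ almost everywhere, and at every point where $g^f$ is continuous.

Write $\mathcal T_k=\{T:\operatorname{rank}T_q\le k\text{ for all }q\}$ and $\Psi(T)=\mathbb Ee^{i\langle T,\bar E\rangle}$.

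**Theorem 2.1 (Low-rank frequencies decide exactness).** *A scheme is $k$-exact with smoothing $\bar E$ if and only if $\Gamma(T)=iT\Psi(T)$ for every $T\in\mathcal T_k$.*

The proof is in Appendix A. Adaptivity and discontinuity thus impose no conditions beyond those imposed by sines and cosines.

Our lower bounds need less than exactness. A scheme is *calibrated* if it is correct on linear objectives, that is, $\mathbb E[S\langle T,E\rangle]=T$ for all $T$. It is *$k$-conservative* if it is calibrated and $\Gamma(T)\in\mathbb CT$ on $\mathcal T_k$. The last condition says that the mean fields of $\cos\langle T,\cdot\rangle$ and $\sin\langle T,\cdot\rangle$ have symmetric Jacobians. Every $k$-exact scheme is $k$-conservative: differentiate $\Gamma(tT)=itT\Psi(tT)$ at $t=0$, and note that $\mathcal T_k$ spans the parameter space.

## 3 When can a low-rank update be a gradient?

EGGROLL is not $k$-conservative at any finite rank when $k\ge2$ and some block is at least $2\times2$ (Kaya and Hashemi, 2026). It also fails for $k=1$ and $Q\ge2$. At the frequency $T=(e_1e_1^\top,2e_1e_1^\top)$, it scales the two blocks by the unequal factors $(1+\sigma^2/r)^{-1}$ and $(1+4\sigma^2/r)^{-1}$. Other schemes of the same rank can do better.

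**Theorem 3.1 (The rank threshold).** *For $k,r,Q\ge1$, the following are equivalent.*

1. *There is a $k$-exact scheme of rank $r$.*
2. *There is a $k$-conservative scheme of rank $r$.*
3. *$r\ge\min(k,m_q,n_q)$ for every $q$.*

The proof is in Appendix B. For large $k$, the theorem shows that no choice of weights makes a rank-deficient method conservative on all objectives. For fixed $k$, the required rank does not grow with width or depth. Below the threshold, the failure is quantitative.

**Proposition 3.2 (A width-independent gap).** *Let $Q=1$. Consider a calibrated scheme of rank $r<\min(m,n)$ with $\mathbb E\|E\|^4\le K(\mathbb E\|E\|^2)^2$, and define $\sigma$ and $V$ by (2) below. Then some $f\in\mathcal F_{r+1}$ satisfies*

$$\sup_W\|g^f(W)-g(W)\|\ge\frac1{6\sigma\sqrt{KV}}$$

*for every field $g$ that has a potential.*

## 4 The sampling cost of exactness

An exact scheme is useful only if a finite population can estimate its mean. Define the radius and variance factor of block $q$ by

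$$\sigma_q^2=\frac{\mathbb E\|E_q\|^2}{m_qn_q},\qquad V_q=\sigma_q^2\,\frac{\mathbb E\|S_q\|^2}{m_qn_q}.\tag{2}$$

With $N$ evaluations, independent reward noise of variance $\tau^2$ contributes exactly $V_q\tau^2m_qn_q/(N\sigma_q^2)$ to the variance of the block update. For independent members with rewards in $[-1,1]$, the same expression with $\tau=1$ bounds the whole variance. Calibration and Cauchy–Schwarz give $V_q\ge1$, with equality for dense Gaussian ES.

Set $\lambda=\lceil\log_2\log_2(Q+2)\rceil$.

**Theorem 4.1 (Optimal rank–variance trade-off).**

*(a) Every $k$-conservative scheme of rank $r$ has $V_q\ge c\,(1+k^3/r)$ on each block with $\min(m_q,n_q)\ge4r+12$.*

*(b) Let $r\ge80\lambda k$ and $\sigma>0$. There is a $k$-exact scheme of rank $r$ in which every block has radius $\sigma$ and variance factor*

$$V\le1+C\left[\left(\frac{k^3}{r}\right)^{1/5}+\frac{k^3}{r}\right].$$

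*Each $S_q$ has rank at most $r$, and $\operatorname{Cov}(S)=(V/\sigma^2)I_d$. The smoothing $\bar E$ is centered, with entry variance at most $2\sigma^2$.*

Part (a) is proved in Appendix C and part (b) in Appendix D. There are thus two rank scales. Exactness becomes possible at $r=k$, and its variance becomes comparable to that of dense ES at $r\asymp k^3$.

## 5 The resolvent leads to an exact estimator

Consider one matrix. An *atom at node $u>0$* is a term $\sqrt u\,ab^\top$ with independent standard Gaussian vectors $a,b$. Put $D_T(u)=\det(I+uTT^\top)$. Theorem 2.1 of Kaya and Hashemi (2026) gives

$$\mathbb Ee^{i\langle T,\sqrt u\,ab^\top\rangle}=D_T(u)^{-1/2},\qquad 
\mathbb E\big[\sqrt u\,ab^\top e^{i\langle T,\sqrt u\,ab^\top\rangle}\big]=iu\,D_T(u)^{-1/2}(I+uTT^\top)^{-1}T.\tag{3}$$

Deleting two atoms at node $u$ multiplies the characteristic function by $D_T(u)$. This clears the denominator of the resolvent in (3).

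**Proposition 5.1 (Interpolating the resolvent).** *Let $u_0,\dots,u_{k-1}>0$ be distinct, let $\ell_s=\prod_{t\ne s}u_t/(u_t-u_s)$, and let $p_s\ge3$. Then*

$$R(T)=\prod_tD_T(u_t)^{-p_t/2}\left[\sum_s\ell_sD_T(u_s)(I+u_sTT^\top)^{-1}T-T\right]$$

*vanishes when $\operatorname{rank}T\le k$. For every $T$, it satisfies $\|R(T)\|\le(2/k)^k\|T\|$.*

For a single matrix, this gives a $k$-exact scheme of rank $3k-2$:

1. Draw an index $s$ with any positive probabilities $\theta_s$.
2. Let $E$ be the sum of one atom $\sqrt{u_s}\,ab^\top$ and three independent atoms at each other node.
3. Weight the reward by $S=\ell_s\,ab^\top/(\theta_s\sqrt{u_s})$.

The smoothing $\bar E$ has three atoms at every node. For $k=1$, this scheme is rank-one EGGROLL itself. For $k=2$, one may take nodes $(u,4u)$ and coefficients $(4/3,-1/3)$.

With several matrices, each block must be in its depleted state for its own update and in its undepleted state for the other updates. We reconcile these requirements by performing a random number of successive deletions, each state supplying the gradient of the preceding one. Only the last state has no successor, and $\lambda$ extra steps make it rare enough. This yields Theorem 4.1(b).

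The resulting update consists of thin products that can be rebuilt from seeds. Since $\mathbb ES=0$, the leave-one-out baseline of Kaya and Hashemi (2026) does not change its mean. The scheme also remains accurate beyond its reuse budget.

**Theorem 5.2 (Unlimited reuse).** *The scheme of Theorem 4.1(b) and the single-matrix scheme above both satisfy*

$$\|\Gamma(T)-iT\Psi(T)\|\le(2/k)^k\|T\|\qquad\text{for all }T.$$

*Consequently, $\|g^f-\nabla F\|_{L^2}\le(2/k)^k\|\nabla f\|_{L^2}$ for $f\in H^1(\mathbb R^d)$. If $f(W)=\int e^{i\langle T,W\rangle}\mu(dT)$ with $\int(1+\|T\|)\,d|\mu|<\infty$, then*

$$\sup_W\|g^f(W)-\nabla F(W)\|\le(2/k)^k\int\|T\|\,d|\mu|.$$

For EGGROLL and its own smoothing, the corresponding constant is at least $e^{-1/2}/(r+1)$. This is seen by taking $T$ of rank one with $\sigma\|T\|=1$.

## 6 Consequences for training

Use the scheme of Theorem 4.1(b) throughout this section. Proofs are in Appendix E.

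**Corollary 6.1 (Convergence without continuity).** *Let $f\in\mathcal F_k$, and add an independent copy of $\bar E$ to each perturbation, which at most doubles the rank. Let $F_2(W)=\mathbb EF(W+\bar E)$. Then $F_2$ is continuously differentiable. Ascent with step size $\sigma^2/V$ and $N$ independent episodes per step satisfies*

$$\frac1I\sum_{t=0}^{I-1}\sigma^2\,\mathbb E\|\nabla F_2(W_t)\|^2\le V\left(\frac4I+\frac dN\right).$$

Up to the factor $V$, this is the bound that the same argument gives for dense Gaussian ES.

**Corollary 6.2 (Rank and effective horizon).** *Let $f=(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tR_t$ be a discounted return with $|R_t|\le1$, for a policy that applies each matrix once per step. Then $g^f$ is uniformly within $\gamma^k\sqrt V/\sigma$ of a field with a potential.*

*Conversely, for any scheme as in Proposition 3.2, some such problem makes this distance at least $\gamma^r/(6\sigma\sqrt{KV})$.*

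## 7 Conclusion

The rank needed for an exact ES gradient is set by weight reuse. Rank $k$ is necessary and sufficient for $k$ uses, and the optimal variance factor has order $1+k^3/r$.

Several limits remain. When reuse exceeds width, as in long-context transformers, a guarantee for the whole class requires full rank, and only our approximate bounds apply. Our potentials are low-rank smoothings rather than the Gaussian one. For $k\le r<80\lambda k$, we prove that finite variance is attainable but do not determine its optimal order. We do not treat score standardization, have not optimized constants, and report no experiments.

## Appendix A: Proof of Theorem 2.1

The following lemma is a matrix analogue of the fact that $k$-wise independence fools decision trees of depth $k$.

**Lemma A.1.** *Let $\nu$ be a finite signed measure whose Fourier transform $\hat\nu(T)$ vanishes whenever $\operatorname{rank}T_q\le k_q$ for all $q$. If a bounded $f$ is computed by a network making at most $k_q$ products with each block $q$, then $\int f\,d\nu=0$.*

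*Proof.* By Fubini we may fix the seed. We induct on $\sum_qk_q$. If no product is made, then $f$ is constant and $\hat\nu(0)=0$ gives the claim. Otherwise the first product is $z=W_qx$ for some fixed $q$ and $x$. The transposed case is identical.

Write $\nu=\rho P$, with $P$ a probability measure and $\rho$ bounded. Let $\alpha$ be the law of $z$ under $P$, and let $P_z$ be a regular conditional law, concentrated on $\{W_qx=z\}$. Put $\nu_z=\rho P_z$.

Suppose $T$ respects the rank budgets with $k_q$ lowered by one. For any $y$, adding $yx^\top$ to $T_q$ respects the original budgets, so

$$\int e^{iy^\top z}\hat\nu_z(T)\,\alpha(dz)=0.$$

Fourier uniqueness gives $\hat\nu_z(T)=0$ for almost every $z$. By continuity of $\hat\nu_z$ and a countable dense set of frequencies, one null set serves for all such $T$.

On $\{W_qx=z\}$, the function $f$ agrees with a network that has the lowered budget. By induction, $\int f\,d\nu_z=0$ for almost every $z$. Integrating over $z$ finishes the proof. ∎

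*Proof of Theorem 2.1.* For $T\in\mathcal T_k$, the functions $\cos\langle T,\cdot\rangle$ and $\sin\langle T,\cdot\rangle$ lie in $\mathcal F_k$. Applying (1) to them gives $\Gamma(T)=iT\Psi(T)$.

Conversely, fix $W,H$ and define a finite signed measure by

$$\int\phi\,d\nu=\mathbb E\phi(W+H+\bar E)-\mathbb E\phi(W+\bar E)-\int_0^1\mathbb E\big[\langle S,H\rangle\phi(W+tH+E)\big]dt.$$

If $\Gamma(T)=iT\Psi(T)$, then

$$\hat\nu(T)=e^{i\langle T,W\rangle}\Psi(T)\left[e^{i\langle T,H\rangle}-1-i\langle T,H\rangle\int_0^1e^{it\langle T,H\rangle}dt\right]=0.$$

Lemma A.1 now gives (1). ∎

## Appendix B: Proofs for the rank threshold

### B.1 Combining blocks

Suppose each block has a square-integrable triple $(E_q,S_q^\circ,\chi_q)$, with $\chi_q$ scalar, and a characteristic function $\Psi_q$ such that

$$\mathbb E[\chi_qe^{i\langle T,E_q\rangle}]=\Psi_q(T),\qquad \mathbb E[S_q^\circ e^{i\langle T,E_q\rangle}]=iT\Psi_q(T)\qquad(\operatorname{rank}T\le k).\tag{4}$$

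Draw the triples independently and set

$$S_q=S_q^\circ\prod_{q'\ne q}\chi_{q'}.\tag{5}$$

Then $\Gamma(T)=iT\prod_q\Psi_q(T_q)$ on $\mathcal T_k$. In particular $\mathbb ES=\Gamma(0)=0$, and the scheme is $k$-exact by Theorem 2.1.

### B.2 Proof of Theorem 3.1: sufficiency

We prove that statement 3 implies statement 1 by establishing (4) for each block. If $k\ge\min(m,n)$, take $E=S^\circ$ dense standard Gaussian and $\chi=1$.

Otherwise, let $P$ be a $k\times k$ Wishart matrix with identity scale and $\nu=6k$ degrees of freedom. Given $P$, let $B\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,P^{-1})$ rows. Let $A\in\mathbb R^{m\times k}$ be an independent standard Gaussian matrix, and set $E=AB^\top$.

Write a frequency of rank at most $k$ as $T=YX^\top$, where $X\in\mathbb R^{n\times k}$ has orthonormal columns. Put $Z=X^\top B$ and $G=Z^\top Z$. For every $X$, the joint density of $(P,Z)$ is proportional to

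$$\vartheta(P)e^{-\operatorname{tr}(PG)/2},\qquad\vartheta(P)=\det(P)^{(\nu-1)/2}e^{-\operatorname{tr}P/2}.$$

We integrate by parts in $P$, in the manner of Haff (1979). Multiplying $e^{-\operatorname{tr}(PG)/2}$ by an entry of $G$ amounts, up to a constant, to differentiating it in an entry of $P$. Derivatives of $\vartheta$ of order $j\le k$ vanish on the boundary of the positive cone. Each equals $\vartheta$ times a polynomial of degree at most $j$ in $P^{-1}$. Hence, for every polynomial $h$ of degree at most $k$, there is a polynomial $h^\sharp$ of no greater degree such that

$$\mathbb E[h^\sharp(P^{-1})\mid Z]=h(G).$$

The polynomial $h^\sharp$ does not depend on $X$. Apply this to the determinant and to each entry of the adjugate, and set

$$\chi=\frac{\det^\sharp(P^{-1})}{\mathbb E\det G},\qquad S^\circ=\frac{A\,\operatorname{adj}^\sharp(P^{-1})\,B^\top}{\mathbb E\det G}.$$

Each diagonal entry of $P^{-1}$ is the reciprocal of a chi-squared variable with $5k+1$ degrees of freedom. So $P^{-1}$ has finite moments of order $2k$, and $E,S^\circ,\chi$ are square-integrable.

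We have $\langle T,E\rangle=\langle YZ,A\rangle$ and $\mathbb E[B\mid P,Z]=XZ$. Integrating out $A$ and then conditioning on $Z$ gives

$$\mathbb E[\chi e^{i\langle T,E\rangle}]=\frac{\mathbb E[\det G\;e^{-\|YZ\|^2/2}]}{\mathbb E\det G},\qquad
\mathbb E[S^\circ e^{i\langle T,E\rangle}]=\frac{iY\,\mathbb E[Z\operatorname{adj}(G)Z^\top e^{-\|YZ\|^2/2}]X^\top}{\mathbb E\det G}.$$

Since $Z$ is square, $Z\operatorname{adj}(G)Z^\top=\det(G)I$. The second expression is therefore $iT$ times the first.

It remains to identify the first expression with a characteristic function. Let $\bar E$ be built like $E$, with inner dimension $k+2$ and the same $\nu$. For inner dimension $j\in\{k,k+2\}$, integrating out $P$ shows that the $k\times j$ matrix $Z$ has density proportional to $\det(I+ZZ^\top)^{-(\nu+k)/2}$. By the Gram-matrix Jacobian (Muirhead, 1982, Theorem 2.1.14), $\Omega=ZZ^\top$ has density proportional to

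$$\det(\Omega)^{(j-k-1)/2}\det(I+\Omega)^{-(\nu+k)/2}.$$

Weighting the case $j=k$ by $\det G=\det\Omega$ produces the case $j=k+2$. Because $\|YZ\|^2=\operatorname{tr}(Y\Omega Y^\top)$, the first expression equals $\mathbb Ee^{i\langle T,\bar E\rangle}$. This proves (4). ∎

### B.3 Proof of Theorem 3.1: necessity

Section 2 showed that statement 1 implies statement 2. To derive statement 3, we first describe a reduction that is also used in Appendix C.

Restrict a $k$-conservative scheme to one $m\times n$ block. Let $X\in\mathbb R^{n_0\times m}$ and $Y\in\mathbb R^{n_0\times n}$ be random matrices of full row rank, independent of each other and of the scheme. With ${}^+$ denoting the pseudoinverse, put

$$E'=XEY^\top=\begin{pmatrix}\xi&v^\top\\w&M\end{pmatrix},\qquad S'=(X^+)^\top SY^+,\qquad \zeta=S'_{11}.$$

Here $\xi$ is a scalar. We have $\langle T,E'\rangle=\langle X^\top TY,E\rangle$ and $(X^+)^\top(X^\top TY)Y^+=T$. So, conditionally on $X$ and $Y$, the pair $(E',S')$ is again $k$-conservative. Provided that $\zeta$ and $\xi$ are square-integrable,

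$$\mathbb E[\zeta\xi]=1,\qquad \mathbb E[\zeta e^{i\langle T,E'\rangle}]=0\quad\text{if }T_{11}=0\text{ and }\operatorname{rank}T\le k.\tag{6}$$

The first identity uses only calibration.

Now suppose $r<\min(k,m,n)$. Take $n_0=r+1$, and let $X,Y$ be uniformly distributed with orthonormal rows. Every $T$ then has rank at most $k$, so (6) and Fourier uniqueness give $\mathbb E[\zeta\mid v,w,M]=0$.

Let $E=U_1\Sigma U_2^\top$ be the compact singular value decomposition. Split $XU_1$ into its first row $a^\top$ and the remaining rows $A$. Split $YU_2$ into $b^\top$ and $B$ likewise. Then

$$\xi=a^\top\Sigma b,\qquad v=B\Sigma a,\qquad w=A\Sigma b,\qquad M=A\Sigma B^\top.\tag{7}$$

The matrices $A,B$ have $r$ rows and at most $r$ columns, and almost surely have full column rank. Thus $M^+=(B^+)^\top\Sigma^{-1}A^+$, and $\xi=v^\top M^+w$ almost surely. The last identity is trivial if $E=0$. It follows that $\mathbb E[\zeta\xi]=0$, contradicting (6). ∎

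### B.4 Proof of Proposition 3.2

Use the orthonormal $X,Y$ of Appendix B.3. Then $\mathbb E[\zeta\xi]=1$ and $\mathbb E\zeta^2=V/\sigma^2$. The fourth moments of two independent uniform unit vectors give $\mathbb E\xi^4\le9K\sigma^4$.

Let $\operatorname{clip}$ truncate to $[-L,L]$, where $L=\frac32\sigma\sqrt{KV}$. Since $|\xi-\operatorname{clip}\xi|\le\xi^2/(4L)$, Cauchy–Schwarz gives $\mathbb E[\zeta\operatorname{clip}\xi]\ge1/2$. Fix $X,Y$ for which this inequality holds conditionally and $\xi=v^\top M^+w$ almost surely.

Define $f(W)=\operatorname{clip}(v^\top M^+w)/L$, where $v,w,M$ are now the blocks of $XWY^\top$. Then $f\in\mathcal F_{r+1}$. Both $f$ and $g^f$ are invariant under translation along the unit matrix $U=X^\top e_1e_1^\top Y$, and $\langle g^f(0),U\rangle\ge1/(2L)$.

We can write $g^f(W)=\mathbb E[S(f(W+E)-f(W))]$. Since $f$ is bounded, dominated convergence shows that the averages of $g^f$ over growing balls tend to zero. For each $\eta>0$, some $W'$ therefore has $\langle g^f(W'),U\rangle\le\eta$.

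Consider the parallelogram with vertices $0$, $tU$, $W'+tU$ and $W'$. Its perimeter is $2t+2\|W'\|$, and the circulation of $g^f$ around it is at least $t(1/(2L)-\eta)$. A field with a potential has zero circulation. Letting $t\to\infty$ and then $\eta\to0$ gives distance at least $1/(4L)$. ∎

## Appendix C: Proof of Theorem 4.1(a)

Since $V_q\ge1$, it suffices to show $V_q\ge ck^3/r$ for $k\ge2$. We predict the corner $\xi$ from the other entries using few products. The weight $\zeta$ is uncorrelated with every such prediction, so an accurate prediction forces $\zeta$ to be large.

**Gaussian reduction.** Apply the reduction of Appendix B.3 with $n_0=2r+5$ and standard Gaussian $X,Y$. The vector $X^+e_1$ is rotation invariant, and

$$\mathbb E\|X^+e_1\|^2=\mathbb E[(XX^\top)^{-1}]_{11}=\frac1{m-n_0-1}\le\frac2m.$$

The same holds for $Y$ with $n$ in place of $m$. Hence

$$\mathbb E\zeta^2\le\frac{4\,\mathbb E\|S\|^2}{(mn)^2}.\tag{8}$$

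Pad the singular value decomposition of $E$ to exactly $r$ columns. Then (7) holds with $a,b\in\mathbb R^r$ and $A,B\in\mathbb R^{(2r+4)\times r}$ standard Gaussian, independent of one another and of $\Sigma$.

A frequency whose lower-right block has rank at most $k-2$ has rank at most $k$. Apply (6) and Lemma A.1 to the $\zeta$-weighted law of the three blocks $(v,w,M)$, with budgets $(1,1,k-2)$. This gives

$$\mathbb E[\zeta h]=0\tag{9}$$

for every bounded $h$ that reads $v,w$ and makes at most $k-2$ products with $M$ or $M^\top$. By truncation, (9) also holds for square-integrable $h$ of this form.

**The predictor.** Let $t=\lfloor(k-2)/4\rfloor$. Let $\hat x$ be the least-norm minimizer of $\|w-Mx\|$ over

$$x\in\operatorname{span}\{(M^\top M)^jM^\top w:0\le j<2t\}.$$

Computing $\hat x$ takes $4t\le k-2$ products. For every polynomial $\pi$ of degree at most $2t$ with $\pi(0)=1$, we have $\|w-M\hat x\|\le\|\pi(MM^\top)w\|$.

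Assume $M\ne0$, since otherwise $w=0$ almost surely. At most $t$ eigenvalues $z_j$ of $MM^\top$ exceed $z_*=\|M\|^2/(t+1)$. Choose

$$\pi(z)=\frac{\sin((2t+1)\varphi)}{(2t+1)\sin\varphi}\prod_{z_j>z_*}\left(1-\frac z{z_j}\right),\qquad z=z_*\sin^2\varphi.$$

The first factor is a polynomial of degree $t$ in $z$ that equals one at zero. The polynomial $\pi$ vanishes at the large eigenvalues, and $z\pi(z)^2\le z_*/(2t+1)^2$ on $[0,z_*]$. Therefore $\|\pi(MM^\top)M\|_{\rm op}^2\le\|M\|^2/(t+1)^3$. Since $w=M(B^+)^\top b$,

$$\|w-M\hat x\|^2\le\frac{\|A\|_{\rm op}^2\|B\|_{\rm op}^2\|\Sigma\|^2}{(t+1)^3}\,\|B^+\|_{\rm op}^2\|b\|^2.$$

Set $h=v^\top\hat x$, so that $\xi-h=a^\top\Sigma(b-B^\top\hat x)$. The vector $\hat x$ does not depend on $a$, and hence

$$\mathbb E_a(\xi-h)^2=\|\Sigma(b-B^\top\hat x)\|^2\le\|A^+\|_{\rm op}^2\|w-M\hat x\|^2.$$

Writing $\kappa=\|A\|_{\rm op}\|A^+\|_{\rm op}$ and using independence, we obtain

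$$\mathbb E(\xi-h)^2\le\frac{r\,(\mathbb E\kappa^2)^2}{(t+1)^3}\,\mathbb E\|E\|^2.\tag{10}$$

**Conclusion.** For $s\ge1$, the following Gaussian tail bounds hold (Davidson and Szarek, 2001; Halko et al., 2011, Proposition 10.4):

$$\mathbb P\big(\|A\|_{\rm op}>\sqrt{2r+4}+\sqrt r+s\big)\le e^{-s^2/2},\qquad
\mathbb P\Big(\|A^+\|_{\rm op}>\frac{e\sqrt{2r+4}}{r+5}\,s\Big)\le s^{-(r+5)}.$$

They give $\mathbb E\|A\|_{\rm op}^4\le Cr^2$ and $\mathbb E\|A^+\|_{\rm op}^4\le C/r^2$, so $\mathbb E\kappa^2\le C$. In particular, $h$ is square-integrable. Combining (6), (8), (9) and (10),

$$1=\big(\mathbb E[\zeta(\xi-h)]\big)^2\le\frac{Cr}{(t+1)^3}\cdot\frac{\mathbb E\|S\|^2\,\mathbb E\|E\|^2}{(mn)^2}=\frac{CrV_q}{(t+1)^3}.$$

Since $t+1\ge k/8$, the claim follows. ∎

## Appendix D: Proofs for the estimator

### D.1 Proof of Proposition 5.1

Let $x_j$ be the nonzero squared singular values of $T$. In the $j$th singular direction, $D_T(u)(I+uTT^\top)^{-1}$ acts as multiplication by

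$$P_j(u)=\prod_{l\ne j}(1+ux_l).$$

The $\ell_s$ are the Lagrange coefficients for evaluation at zero. If $\operatorname{rank}T\le k$, then $\deg P_j\le k-1$. Thus $\sum_s\ell_sP_j(u_s)=P_j(0)=1$, and $R(T)=0$.

For general $T$, put $\bar u=\max_su_s$, $v=\sum_sp_su_s$ and $z=\bar u^{-1}\log D_T(\bar u)$. The polynomial $P_j$ has nonnegative coefficients. So, on $[0,\bar u]$,

$$0\le P_j^{(k)}(u)\le P_j^{(k)}(\bar u)\le D_T(\bar u)\Big(\sum_l\frac{x_l}{1+\bar ux_l}\Big)^k\le e^{\bar uz}z^k,$$

where the last step uses $y/(1+y)\le\log(1+y)$. The interpolation remainder formula gives

$$\Big|\sum_s\ell_sP_j(u_s)-1\Big|\le\frac{e^{\bar uz}z^k}{k!}\prod_su_s.$$

The function $\log D_T$ is concave and vanishes at zero. Hence $\log D_T(u_s)\ge u_sz$, and $\prod_sD_T(u_s)^{-p_s/2}\le e^{-vz/2}$. Since $p_s\ge3$, we also have $\bar u\le v/3$ and $\prod_su_s\le(v/3k)^k$. Each singular component of $T$ is therefore multiplied in $R(T)$ by a number of modulus at most

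$$\Big(\frac v{3k}\Big)^k\frac{z^ke^{-vz/6}}{k!}\le\Big(\frac v{3k}\Big)^k\Big(\frac6v\Big)^k=\Big(\frac2k\Big)^k.\qquad∎$$

By (3), the single-matrix scheme has multiplier $iT\Psi(T)+iR(T)$ with all $p_s=3$. This proves its $k$-exactness and its multiplier bound in Theorem 5.2.

### D.2 Successive deletions

Call $\mathbb E\|Z\|^2/(mn)$ the *entry variance* of a centered random matrix $Z$. A *ladder of length $J$* consists of perturbations $E^0,\dots,E^J$ and weights $S^1,\dots,S^J$ such that

$$\mathbb E[S^je^{i\langle T,E^j\rangle}]=iT\,\mathbb Ee^{i\langle T,E^{j-1}\rangle}+R_j(T),$$

where $R_j(T)=0$ for $\operatorname{rank}T\le k$, and $\|R_j(T)\|\le(2/k)^k\|T\|$ for all $T$.

Two operations preserve this property.

- *Rescaling.* Multiply all perturbations by a positive constant and divide all weights by it.
- *Concatenation.* Given independent ladders $E^j$ and $\tilde E^j$ of lengths $J$ and $\tilde J$, use the sequence $E^0+\tilde E^0,\dots,E^J+\tilde E^0,E^J+\tilde E^1,\dots,E^J+\tilde E^{\tilde J}$ with the original weights. Each identity is multiplied by a characteristic function. The rank bounds and the entry variances of the perturbations add.

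**Lemma D.1.** *Let $p,J\ge1$ be integers and $0<\delta\le1/4$. There is a ladder of length $J$ whose matrices have rank at most $2p+3Jk$. Its perturbations have entry variance at most one, and its weights have entry variance at most*

$$(1+17\sqrt\delta)^2\left(1+3\delta+\frac{Jk^3}{p\delta}\right).$$

*Proof.* Choose nodes and counts

$$u_0=\delta,\quad c_0=p,\qquad u_s=s^2,\quad c_s=\lceil p\delta^2s^{-7/2}\rceil\quad(1\le s<k).$$

Set $\beta=\sum_s|\ell_s|/\sqrt{c_su_s}$ and $\theta_s=|\ell_s|/(\beta\sqrt{c_su_s})$.

At node $u_s$, draw $c_s$ independent core atoms, with sum $Z_s$, and $2J$ independent spare atoms. Let $E^0$ be the sum of all atoms. At step $j$, draw $s\sim\theta$ independently, delete two spare atoms at node $u_s$ to obtain $E^j$, and put

$$S^j=\frac{\ell_s}{\theta_sc_su_s}Z_s.$$

Condition on the earlier indices. Each node $u_s$ then holds some number $p_s\ge3$ of atoms in $E^{j-1}$, whose characteristic function is $\Phi(T)=\prod_sD_T(u_s)^{-p_s/2}$. By (3), the conditional multiplier at step $j$ is

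$$i\Phi(T)\sum_s\ell_sD_T(u_s)(I+u_sTT^\top)^{-1}T.$$

Proposition 5.1 gives the ladder property. The total number of atoms is at most $2p+k+2Jk\le2p+3Jk$.

The entry variance of $S^j$ is $\sum_s\ell_s^2/(\theta_sc_su_s)=\beta^2$. The Lagrange coefficients satisfy

$$\ell_0=\prod_{s=1}^{k-1}\Big(1-\frac\delta{s^2}\Big)^{-1}\le\Big(1-\frac{\pi^2\delta}6\Big)^{-1}\le1+3\delta$$

and, for $s\ge1$,

$$|\ell_s|=\frac{\delta}{s^2-\delta}\cdot\frac{2\,(k-1)!^2}{(k-1-s)!\,(k-1+s)!}\le\frac{3\delta}{s^2}.$$

Using $c_su_s\ge p\delta^2s^{-3/2}$ and $\sum_{s\ge1}s^{-5/4}\le5$, we get

$$\beta\le\frac{1+3\delta}{\sqrt{p\delta}}+\frac{15}{\sqrt p}\le\frac{1+17\sqrt\delta}{\sqrt{p\delta}}.$$

Since $\sum_su_s\le k^3/3$ and $\sum_{s\ge1}s^{-3/2}\le3$, every $E^j$ has entry variance at most

$$\sum_s(c_s+2J)u_s\le p\delta+3p\delta^2+Jk^3.$$

Rescale so that this last bound equals one. ∎

### D.3 Proofs of Theorems 4.1(b) and 5.2

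Put $x=k^3/r$, $L=\max\{4,\lceil x^{-2/5}\rceil\}$ and $\varepsilon=L^{-1/2}$. In each block, concatenate the following ladders from Lemma D.1.

- The first has length $L$, with $\delta=1/L$ and $p=\lceil r/8\rceil$. Its weights have entry variance at most $b_0=(1+17\varepsilon)^2(1+3/L+8L^2x)$.
- For $l=1,\dots,\lambda$, the next has length one, with $\delta=1/4$ and $p=\lceil2^{-l}r/8\rceil$. Rescale its perturbations by $(\varepsilon2^{-l})^{1/2}$. Its weight has entry variance $b_l\le C4^l(1+x)/\varepsilon$.

The result has length $J=L+\lambda$, and its perturbations have entry variance at most $1+\varepsilon$. Since $Lk\le4k+r^{2/5}$ and $r\ge80\lambda k$, its rank is at most

$$\frac r2+3Lk+7\lambda k\le\frac r2+19\lambda k+3r^{2/5}\le r.$$

**Choosing a state.** Define probabilities by $\pi_j\propto1$ for $0\le j\le L$ and $\pi_{L+l}\propto t_l$ for $1\le l\le\lambda$, where $t_l=2^{1-3l-2^l}$. Note that $t_0=1$ and that the normalizing constant is at least $L+1$. Then

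$$\frac{t_{l-1}^2}{t_l}=2^{7-3l},\qquad \pi_J\le\frac1{(Q+1)(L+1)}.$$

Independently in each block, draw $j\sim\pi$ and set

$$E=E^j,\qquad \chi=\frac{\mathbf 1\{j<J\}}{1-\pi_J},\qquad S^\circ=\frac{\pi_{j-1}}{\pi_j(1-\pi_J)}S^j,$$

with $S^\circ=0$ when $j=0$. Let $\bar E$ have the law of $E$ given $j<J$, and let $\Psi$ be its characteristic function. For every $T$,

$$\mathbb E[\chi e^{i\langle T,E\rangle}]=\Psi(T),\qquad
\mathbb E[S^\circ e^{i\langle T,E\rangle}]=iT\Psi(T)+\sum_{j=1}^J\frac{\pi_{j-1}}{1-\pi_J}R_j(T).$$

Thus (4) holds, and (5) defines a $k$-exact scheme.

**Arbitrary frequencies.** The remainder above is a convex combination of the $R_j$. The other blocks multiply it by characteristic functions, which have modulus at most one. This proves the multiplier bound of Theorem 5.2. Its two consequences follow from Plancherel's identity and from integration against $\mu$.

**Variance.** We have $\mathbb E\chi^2=(1-\pi_J)^{-1}$, and Bernoulli's inequality gives $(1-\pi_J)^{-(Q+1)}\le(L+1)/L$. The entry variance of $S_q$ is therefore at most

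$$\frac{L+1}L\cdot\frac{Lb_0+\sum_{l=1}^\lambda2^{7-3l}b_l}{L+1}\le b_0+C\varepsilon(1+x).$$

Hence $V\le(1+\varepsilon)\big(b_0+C\varepsilon(1+x)\big)$. If $x\le1/32$, then $\varepsilon\le x^{1/5}$ and $L^2x\le4x^{1/5}$, so $V\le1+Cx^{1/5}$. If $x>1/32$, then $L=4$ and $V\le Cx$.

The entry variances do not depend on the shape of the block. A single rescaling therefore gives every block radius $\sigma$ without changing $V$. Since $\pi_J\le1/2$, the entry variance of $\bar E$ is at most $2\sigma^2$.

Finally, the construction is invariant under permutations and sign changes of the rows and columns of any one block. So $\bar E$ is centered and $\operatorname{Cov}(S)=(V/\sigma^2)I_d$. ∎

## Appendix E: Proofs of the corollaries

The covariance of $S$ and Cauchy–Schwarz give, for every bounded $\phi$,

$$\|\mathbb E[S\phi(E)]\|=\sup_{\|H\|=1}\mathbb E[\langle S,H\rangle\phi(E)]\le\frac{\sqrt V}\sigma\sup|\phi|.\tag{11}$$

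*Proof of Corollary 6.1.* By (1) and (11), $F$ is $(\sqrt V/\sigma)$-Lipschitz. It lies in $\mathcal F_k$, because a network can draw $\bar E$ as part of its seed.

The modified estimator has mean $g^F$, whose potential is $F_2$. Applying (11) to differences of translates of $F$ shows that $g^F$ is $(V/\sigma^2)$-Lipschitz. Hence $g^F=\nabla F_2$ everywhere.

The population average has variance at most $Vd/(\sigma^2N)$. With $\eta=\sigma^2/V$, the smoothness inequality gives

$$\mathbb EF_2(W_{t+1})\ge\mathbb EF_2(W_t)+\frac\eta2\,\mathbb E\|\nabla F_2(W_t)\|^2-\frac\eta2\cdot\frac{Vd}{\sigma^2N}.$$

Sum over $t$ and use $|F_2|\le1$. ∎

*Proof of Corollary 6.2.* Keeping only the first $k$ rewards gives $f_k\in\mathcal F_k$ with $|f-f_k|\le\gamma^k$. The field $g^{f_k}$ has a potential, and (11) gives $\|g^f-g^{f_k}\|\le\gamma^k\sqrt V/\sigma$.

For the converse, take a linear policy and the function $f$ of Appendix B.4. The environment presents the $r+1$ rows of $Y$ as observations at times $0,\dots,r$ and records the actions. It pays zero before time $r$, and pays $f(W)$ at every time from $r$ on. The return is $\gamma^rf(W)$, so Proposition 3.2 gives the claim. ∎
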